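# How Short Can a Learned Hyperplane Hash Code Be? Polynomial-Time Bounds for Codeword Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an arbitrarily small loss in the exponent and assuming NP ≠ RP, how many hyperplane bits an efficient supervised learner needs when it must infer the class codewords. Suppose that $G$ classes in the unit ball of a Hilbert space have an unknown codebook of constant relative distance, each bit of which is realized by a hyperplane with margin $1/R$.

First, we give a randomized polynomial-time algorithm that finds $\min\{G^2,\tilde O(R)\}$ hyperplane bits and binary codewords such that the nearest codeword in a weighted Hamming distance classifies the sample correctly. For the unweighted distance, it needs $\min\{G^2,\tilde O(R^{3/2})\}$ bits. The guarantees extend to non-separable data and to test error. In comparison, hashing without labels can require $\Omega(R^2)$ bits.

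Second, when $R$ is any fixed rational power of $G$, no randomized polynomial-time algorithm finds $\min\{G^2,R\}^{1-\varepsilon}$ hyperplane bits with error below $1/2-\varepsilon$, unless NP = RP. This holds for every decoder, even when an error-free code with $O(\log G)$ bits exists.

**Keywords:** Hash Function Learning, Codeword, Output Code, Code Length, Hardness of Approximation

## 1 Introduction

Hashing replaces a high-dimensional sample by a short binary string, usually by recording on which side of several hyperplanes it lies. The number of hyperplanes governs the cost of computing, storing and comparing codes. The main reason to learn them from data is the hope that far fewer will be needed. This paper asks how much of that saving an efficient learner can guarantee.

Among *data-independent* methods, random hyperplanes [2], combined with the transformation of [3], turn a $G$-class linear classifier of margin $1/R$ into a nearest-codeword classifier with $O(R^2\log G)$ bits and small constant error. Sharper results are available for Gaussian class models [4].

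Among *data-dependent* methods, error-correcting output codes [5, 6] fix one codeword per class and train one binary classifier per bit. Training is then convex, but the chosen bits may be impossible to realize by hyperplanes. Huang, Georgiopoulos and Anagnostopoulos [1] proposed \*SHL, which learns the codewords jointly with one Support Vector Machine (SVM) per bit, and reported strong results at short code lengths. Related methods appear in [7, 8]. Their training problems are non-convex, and the procedures do not guarantee a short code when one exists.

As for lower bounds, optimizing the codewords for given binary classifiers is NP-hard [9]. So is finding a balanced halfspace that cuts few of a given list of pairs, even if one cuts none [10]. Strong hardness results are also known for intersections of halfspaces [11, 12], where a label merges many cells of the hidden arrangement. In codeword learning, each label identifies a single cell, and accurate classification is easy. The difficulty lies in achieving it with few bits.

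We show that an efficient learner can improve quadratically on random hyperplanes, and that it can do essentially no better than the shorter of this code and the one-versus-one code. Consider data having an error-free code with $O(\log G)$ bits, relative distance $1/4$ and margin $1/R$. The worst-case code lengths are as follows.

| Resources used to choose the hyperplanes | Number of bits |
|---|---|
| No labels | $\Omega(R^2)$ (standard) |
| Labels and polynomial time | $\min\{G^2,R\}^{1\pm o(1)}$ (**this paper**) |
| Labels and unlimited time, or a known codebook | $O(\log G)$ |

The upper bound in the middle row uses a weighted Hamming distance, as in [13], and hides logarithmic factors. The lower bound allows any decoder, takes $R$ to be a fixed power of $G$, and assumes NP ≠ RP. Throughout, each bit is one hyperplane in the given feature space. Without such a restriction, one could classify first and then write down the label [14].

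Section 2 fixes the model. Section 3 gives the algorithm, which competes with the global optimum of the supervised \*SHL loss over well-separated codebooks. Section 4 bounds its test error. Section 5 proves the lower bound.

## 2 Formulation

We write $[\cdot]$ for the Iverson bracket, $[u]_+=\max\{0,u\}$, $\mathbb N_K=\{1,\dots,K\}$ and $\operatorname{sgn}0=1$. Samples $x_1,\dots,x_N$ lie in the unit ball of a Hilbert space $\mathcal H$, possibly given through a kernel, and have labels $l_n\in\mathbb N_G$, where $G\ge2$. Their span has dimension $d$.

A **reference model** with parameters $(B,\Delta,R)$ consists of vectors $w_1,\dots,w_B\in\mathcal H$ of norm at most $R$, and codewords $\boldsymbol\mu_1,\dots,\boldsymbol\mu_G\in\{\pm1\}^B$ at pairwise Hamming distance at least $\Delta\ge1$. Its loss on a labeled sample is the one used in [1]:

$$
\bar d(x,l)=\sum_{b=1}^B\big[1-\mu_{l,b}\langle w_b,x\rangle\big]_+ .
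$$

Bounded offsets can be absorbed by adding a constant feature. The distance requirement excludes the useless solution in which all codewords coincide. A model is **perfect** if its loss vanishes on the training set.

A mistake of nearest-codeword decoding requires at least $\Delta/2$ wrong bits. Hence the training error of a reference model is at most

$$
\frac{2}{N\Delta}\sum_n\bar d(x_n,l_n), \tag{1}
$$

as in [6]. For $\rho\ge1$, let $\mathrm{OPT}(\rho)$ be the infimum of (1) over all reference models, of any length, with $BR/\Delta\le\rho$. Codebooks of constant relative distance correspond to $\rho=O(R)$.

The learner outputs $B'$ **affine bits** $h_b(x)=\operatorname{sgn}(\langle u_b,x\rangle+\beta_b)$ and a decoder from $\{\pm1\}^{B'}$ to labels. Our algorithm's decoder uses codewords $\boldsymbol\nu_g\in\{\pm1\}^{B'}$ and positive integer weights $\alpha_b$. It returns the class minimizing

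$$
\sum_b\alpha_b\,[h_b(x)\ne\nu_{g,b}]. \tag{2}
$$

Repeating bit $b$ exactly $\alpha_b$ times gives the same classifier under the unweighted Hamming distance, with $\sum_b\alpha_b$ bits.

## 3 Learning Algorithm

The algorithm first learns real class vectors inside a common ellipsoid of bounded trace. It then converts them to bits, using finer precision along the longer axes.

**First step: a convex relaxation.** Identify the span of the samples with $\mathbb R^d$; a test point is replaced by its projection onto this span. For class vectors $v=(v_1,\dots,v_G)$, define the margin

$$
\gamma_v(x,l)=\min_{g\ne l}\langle v_l-v_g,x\rangle .
$$

Consider

$$
\min_{v,\Sigma}\ \frac1N\sum_n[1-\gamma_v(x_n,l_n)]_+
\quad\text{s.t.}\quad v_gv_g^T\preceq\Sigma\ \ (g\in\mathbb N_G),\qquad \operatorname{tr}\Sigma\le\rho^2. \tag{3}
$$

By Schur complements, this is a semidefinite program. Its constraint is a per-class version of the regularizer in multi-task feature learning [15].

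**Proposition 1.** *Every reference model with $BR/\Delta\le\rho$ yields $v$ and $\Sigma$ satisfying the constraints of (3) in $\mathcal H$, with $\|v_g\|\le\rho/2$ and*

$$
[1-\gamma_v(x,l)]_+\le\bar d(x,l)/\Delta\qquad\text{for all }(x,l).
$$

*In particular, the value of (3) is at most $\mathrm{OPT}(\rho)/2$.*

*Proof.* Set

$$
v_g=\frac1{2\Delta}\sum_b\mu_{g,b}w_b,\qquad \Sigma=\frac{B}{4\Delta^2}\sum_bw_bw_b^T .
$$

Cauchy–Schwarz gives $v_gv_g^T\preceq\Sigma$, and $\operatorname{tr}\Sigma\le\rho^2/4$. For $g\ne l$,

$$
\langle v_l-v_g,x\rangle=\frac1\Delta\sum_{b:\,\mu_{l,b}\ne\mu_{g,b}}\mu_{l,b}\langle w_b,x\rangle\ \ge\ 1-\frac{\bar d(x,l)}\Delta .
$$

Projection onto the span of the samples preserves feasibility and the training loss. ∎

**Second step: grouping the axes.** Let $(v,\Sigma)$ be feasible and fix $p\in(0,1)$. Put $L=2\ln(4000G\rho/p)$, and let $J$ be the least integer with $4^J>\min\{d,16\rho L\}$. Then $4^J\le64\rho L$. Since $L\ge16+2\ln\rho$, also $J+1\le L$.

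Use an eigenbasis of $\Sigma$, ordered by decreasing eigenvalue. For $0\le k<J$, let $P_k$ extract the coordinates $4^k\le i<4^{k+1}$. Let $P_J$ extract those with $i\ge4^J$. The $i$-th eigenvalue is at most $\rho^2/i$, so

$$
\|P_kv_g\|\le\rho2^{-k}\qquad(0\le k\le J). \tag{4}
$$

Set $m_k=4^{k+1}$ and define random maps $A_k:\mathbb R^d\to\mathbb R^{m_k}$.

- For $k<J$, apply $P_k$, pad with zeros, multiply the coordinates by independent random signs, and apply the normalized Hadamard matrix.
- For $k=J$, apply $P_J$ and then a matrix with independent uniform entries $\pm m_J^{-1/2}$.

Keeping the leading eigenspace and sketching the remainder also underlies the quadratic saving in trace estimation [16].

**Third step: bits and codewords.** We multiply two numbers by pairing a unary code with an evenly spread code. This device comes from bit-stream arithmetic [17, 18]. We need the following version.

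**Lemma 1.** *Let $\xi,\zeta$ be independent and uniform on $[0,1)$. For $s,t\in[-1,1]$ and $i\in\mathbb N_K$, define*

$$
h_i=\operatorname{sgn}\!\Big(\frac{K(1+s)}2+\xi-i\Big),\qquad
\nu_i=M(i)-M(i-1),
$$

*where $M(i)=2\lfloor i(1+t)/2+\zeta\rfloor-i$. Then $\nu_i\in\{\pm1\}$, and $\sum_ih_i\nu_i-Kst$ has mean zero and absolute value at most $8$.*

*Proof.* Consecutive floors differ by $0$ or $1$, so $\nu_i=\pm1$. We have $h_i=1$ exactly when $i\le I=\lfloor K(1+s)/2+\xi\rfloor$. Since $M(0)=0$, the sum equals $2M(I)-M(K)$.

For fixed $i$, the difference $M(i)-it$ has mean zero and absolute value at most $2$. The variable $I$ is independent of $\zeta$, has mean $K(1+s)/2$, and is within $1$ of that mean. Both claims follow. ∎

Set

$$
a_k=\sqrt{2L/m_k},\qquad \lambda_k=\frac{2^{-k}}{200L},\qquad K_k=\Big\lceil\frac{400\rho L^2}{m_k}\Big\rceil .
$$

For each $k$ and each $i\in\mathbb N_{m_k}$, draw fresh $\xi,\zeta$. Create $K_k$ hash bits and codeword bits by the formulas of Lemma 1, using

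$$
s=\frac{(A_kx)_i}{a_k},\qquad t=\frac{a_k(A_kv_g)_i}{\lambda_kK_k}\ \text{ clipped to }[-1,1].
$$

Give these bits weight $2^{J-k}$. The hash bits are affine in $x$ and do not depend on $g$. The codeword bits do not depend on $x$.

**Proposition 2.** *The construction has*

$$
B'=O(\rho L^3),\qquad \sum_b\alpha_b=O\big(\rho L^2\sqrt{\min\{d,\rho L\}}\big). \tag{5}
$$

*For every fixed $x$ with $\|x\|\le1$, with probability at least $1-p$,*

$$
\Big|\lambda_J\sum_b\alpha_bh_b(x)\nu_{g,b}-\langle v_g,x\rangle\Big|\le\frac14\qquad\text{for all }g. \tag{6}
$$

*Proof.* Group $k$ has at most $m_k+400\rho L^2$ bits, and $\sum_km_k\le342\rho L$. Summing with and without the weights gives (5).

Each coordinate of $A_kx$ is a sum with independent random signs. By Hoeffding's inequality and (4), each of the inequalities

$$
|(A_kx)_i|\le a_k,\qquad |(A_kv_g)_i|\le\rho2^{-k}a_k \tag{7}
$$

fails with probability at most $2e^{-L}$. Since $\lambda_kK_k\ge\rho2^{-k}a_k^2$, they imply that $|s|\le1$ and that no clipping occurs.

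Condition on maps satisfying (7). By Lemma 1, the difference

$$
\lambda_J\sum_b\alpha_bh_b(x)\nu_{g,b}-\sum_k\langle A_kv_g,A_kx\rangle
$$

is a sum of independent centered terms, of which $m_k$ are bounded by $8\lambda_k$ for each $k$. Moreover,

$$
\sum_km_k(8\lambda_k)^2=\frac{256(J+1)}{(200L)^2}\le\frac1{156L}.
$$

The difference therefore exceeds $1/8$ in absolute value with probability at most $2e^{-L}$.

For $k<J$, we have $\langle A_kv_g,A_kx\rangle=\langle P_kv_g,P_kx\rangle$. The last group is empty unless $4^J>16\rho L$. In that case we use Achlioptas's bound [19]: a normalized sign matrix with $m$ rows distorts a given squared norm by a relative error above $\kappa\le1$ with probability at most $2e^{-m\kappa^2/12}$. Take $\kappa=\sqrt{12L/m_J}\le1$. By polarization and (4), except with probability $4e^{-L}$, the inner product in the last group changes by at most

$$
\rho2^{-J}\kappa=\rho\sqrt{3L}/4^J\le1/8 .
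$$

The total failure probability is at most $10Ge^{-L}\sum_km_k\le3420G\rho e^{-L/2}\le p$. ∎

When $G$ is small, we can instead use the classical one-versus-one code. For each pair $g<g'$, include the bit $\operatorname{sgn}\langle v_g-v_{g'},x\rangle$ twice. Assign $(+,+)$ to class $g$, $(-,-)$ to class $g'$, and $(+,-)$ to every other class. This uses $G(G-1)$ unweighted bits. If $\gamma_v(x,l)>0$, class $l$ wins all its comparisons and has the unique nearest codeword.

> **Algorithm 1.** Input: a labeled sample, $\rho\ge1$, and $\varepsilon,\delta\in(0,1)$.
>
> 1. Find a feasible solution of (3) within $\varepsilon/4$ of optimal.
> 2. Perform the second and third steps with $p=\varepsilon\delta/2$.
> 3. Return that code or the one-versus-one code, whichever is shorter for the intended distance, weighted or unweighted.

The running time is polynomial in the input size, $G$, $\rho$ and $\log(1/(\varepsilon\delta))$. As usual, we describe the linear algebra and random shifts in exact arithmetic; polynomially many digits suffice.

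**Theorem 1.** *Let $L=2\ln(8000G\rho/(\varepsilon\delta))$. With probability at least $1-\delta$, Algorithm 1 has training error at most $\mathrm{OPT}(\rho)+\varepsilon$. Its code length is at most*

$$
\min\{G^2,\ O(\rho L^3)\}
$$

*for weighted Hamming decoding, and at most*

$$
\min\big\{G^2,\ O\big(\rho L^2\sqrt{\min\{d,\rho L\}}\big)\big\}
$$

*for unweighted Hamming decoding.*

*Proof.* Minimizing (2) is equivalent to maximizing $\sum_b\alpha_bh_b(x)\nu_{g,b}$. Thus a sample satisfying (6) and $\gamma_v>1/2$ is classified correctly.

Since $[\gamma\le1/2]\le2[1-\gamma]_+$, Proposition 1 bounds the fraction of samples with $\gamma_v\le1/2$ by $\mathrm{OPT}(\rho)+\varepsilon/2$. By Proposition 2 and Markov's inequality, with probability at least $1-\delta$, the fraction violating (6) is at most $\varepsilon/2$. The one-versus-one code needs only the first of these estimates. ∎

If a perfect model with $BR/\Delta\le\rho$ exists, choosing $\varepsilon<1/N$ gives zero training error.

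## 4 Generalization Performance

The same code length suffices for unseen data. In particular, it need not grow with the sample size.

**Theorem 2.** *Suppose the samples are i.i.d. from a distribution on the unit ball and $\mathbb N_G$. Fix a reference model with $BR/\Delta\le\rho$. With probability at least $1-3\delta$, the test error of Algorithm 1 is at most*

$$
\frac2\Delta\,\mathbb E\,\bar d(x,l)+\varepsilon+\frac{8\rho G}{\sqrt N}+(3+2\rho)\sqrt{\frac{\ln(1/\delta)}{2N}} .
$$

*Proof.* Let $\psi_v=\min\{1,2[1-\gamma_v]_+\}$. Applying Proposition 2 and Markov's inequality to a test point bounds the test error by $\mathbb E\psi_v+\varepsilon/2$, except with probability $\delta$.

The loss $\psi_v$ is $2\sqrt2$-Lipschitz in the vector of class scores, for the Euclidean norm. Feasibility implies $\|v_g\|\le\rho$. Maurer's vector contraction inequality [20], whose constant is $\sqrt2$ times the Lipschitz constant, gives for independent random signs

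$$
\mathbb E\sup_{\|v_g\|\le\rho}\sum_n\sigma_n\psi_v(x_n,l_n)
\le4\,\mathbb E\sup_{\|v_g\|\le\rho}\sum_{n,g}\sigma_{n,g}\langle v_g,x_n\rangle
\le4\rho G\sqrt N .
$$

By the Rademacher bound for $[0,1]$-valued losses [21, Theorem 3.1], except with probability $\delta$, the expectation $\mathbb E\psi_v$ exceeds its empirical mean by at most $8\rho G/\sqrt N+\sqrt{\ln(1/\delta)/(2N)}$.

Let $v^*$ be given by Proposition 1. The empirical mean of $\psi_v$ is at most $\varepsilon/2$ plus twice that of $[1-\gamma_{v^*}]_+$. The latter variable lies in $[0,1+\rho]$ and has expectation at most $\mathbb E\bar d/\Delta$. Hoeffding's inequality completes the proof. ∎

We do not use Lemma 1 of [1], which fails for the class $\{f,-f\}$ and the identity map.

Labels are necessary for a bound below $R^2$, by the standard random access code argument [22]. For an integer $R$, let $x$ be uniform on $\{\pm1/R\}^{R^2}$, labeled by the sign of its $i$-th coordinate. A perfect one-bit model of norm $R$ exists for every $i$, and the unlabeled distribution does not depend on $i$. For any $B'$-bit hash chosen without labels, the mutual informations between the hash code and the individual coordinates sum to at most $B'$. By Fano's inequality, error at most $\varepsilon<1/2$ for every $i$ requires $B'\ge(1-H_2(\varepsilon))R^2$, where $H_2$ is the binary entropy.

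## 5 Optimality of the Code Length

**Theorem 3.** *Fix a rational $\alpha>0$ and $\varepsilon\in(0,1/2)$, and write $R=\lceil G^\alpha\rceil$. For labeled samples in the unit ball of dimension at most $G^\varepsilon$, it is NP-hard under randomized reductions to distinguish the following cases.*

- ***Yes:*** *there is a perfect reference model with norm bound $R$, length $B=\lceil24\ln G\rceil$ and distance $\Delta\ge B/4$.*
- ***No:*** *every hash with at most $\min\{G^2,R\}^{1-\varepsilon}$ affine bits has training error at least $1/2-\varepsilon$, under every decoder.*

The reduction hides the codebook behind the solution $\omega^*$ of a constraint problem. Each codeword bit is the value at $\omega^*$ of a known random Boolean function. Samples are low-degree functions, and the intended hyperplanes evaluate them at $\omega^*$.

We place each pair of classes so close together that a useful hyperplane must nearly annihilate the functions supported where their two Boolean functions agree. The main task is to show that, without a solution, no linear functional can do this for many pairs. For that we construct random functions whose failure probability shrinks much faster than the dimension grows.

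**Label Cover.** An instance has a bipartite graph on $U\cup V$, a distribution on edges and an alphabet $A$. Each edge $(u,v)$ carries a possibly partial map $\pi_{uv}:A\to A$, and is satisfied if this map sends the label of $u$ to the label of $v$.

Dinur and Steurer [23, Corollary 1.4] prove the following. For every constant $c$, on instances of size $n$ with $|A|\le n$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-c}$.

In this section, $n$ denotes that size and is sufficiently large. Put $\ell=\lceil\log_2n\rceil$. Taking $c=3$ and padding, we may assume that $|A|$ is a power of two and that No instances have value at most $\ell^{-2}$. Encoding Label Cover by linear conditions goes back to [24].

**First step: views.** Let $H$ be the power of two in $[\ell^3,2\ell^3)$, and let $s=\lceil2\ell/\log_2\ell\rceil$. Then $H^s\le n^7$. A *view* consists of $s$ independent pairs $(u_k,\kappa_k)$, where $u_k$ is the $U$-endpoint of a random edge and $\kappa_k:A\to\mathbb N_H$ is a uniformly random map. Draw $n^3$ independent views.

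Call a family of lists $T_u\subseteq A$ *thick* if $\Pr_u(|T_u|<\ell)\le1/\ell$. A view *detects* it if $|\kappa_k(T_{u_k})|\ge\ell$ for some $k$.

**Lemma 2.** *With probability $1-o(1)$, every thick family is detected by all but a $6/n$ fraction of the views.*

*Proof.* A random map is injective on $\ell$ given labels except with probability $\ell^2/H\le1/\ell$. A view therefore misses a fixed thick family with probability at most $(2/\ell)^s\le1/n$. The probability that $6n^2$ views miss it is at most

$$
\binom{n^3}{6n^2}n^{-6n^2}\le2^{-6n^2}.
$$

There are at most $2^{n^2}$ families. ∎

Fix views with this property. Let $\Omega$ be the product space with one $A$-valued coordinate for each vertex and one $\mathbb N_H^s$-valued coordinate for each view. The following subsets of $\Omega$ are *forbidden*:

- $\{\omega_u=\sigma,\ \omega_v=\sigma'\}$, when these labels violate an edge $(u,v)$;
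- $\{\omega_{u_k}=\sigma,\ \omega_z=a\}$, when $(u_k,\kappa_k)$ is the $k$-th pair of view $z$ and $a_k\ne\kappa_k(\sigma)$.

In a Yes instance, some $\omega^*\in\Omega$ avoids all forbidden sets.

Identify each coordinate's range with a Boolean cube. The Walsh characters $\chi:\Omega\to\{\pm1\}$ form an orthonormal basis under the uniform measure. The *degree* of a character is the number of vertex and view coordinates on which it depends. The degree of a function is the largest degree in its expansion.

**Second step: random Boolean functions.** Define distributions $\Phi_i$ on functions $\Omega\to\{\pm1\}$ recursively. To sample from $\Phi_0$, choose a uniform view and a uniformly random sign function of its coordinate.

A *selector* over $\Phi_i$ uses independent draws $t_1,\dots,t_{80}$, called its address, and independent draws $\psi_a$ for $a\in\{\pm1\}^{80}$, called its leaves. It is the function

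$$
y=\sum_a\psi_a\prod_{k=1}^{80}\frac{1+a_kt_k}2 .
$$

To sample from $\Phi_{i+1}$, take four independent selectors and return

$$
F(y_1,y_2,y_3,y_4)=\tfrac12(y_1y_2+y_2y_3+y_3y_4-y_4y_1).
$$

The function $F$ is sign-valued, and it remains nonconstant after any two inputs are fixed. It is the quadratic function of Ambainis [25], also iterated in [26]. Amplifying a gap involving degree by composition follows [27].

Functions from $\Phi_i$ have degree at most $D_i=162^i$. By induction, their value at any fixed point is a uniform sign.

For a constant $j\ge1$, set

$$
c_i=(i+3)162^i,\qquad D=D_j,\qquad r^*=c_j+2D,\qquad Z=n^{r^*},\qquad G=n^{216^j/3}.
$$

Since $\log Z/\log G=3(j+5)(3/4)^j$ tends to zero, we can fix $j$ so that

$$
Z^{75}\le\min\{G,R\}^{\varepsilon}. \tag{8}
$$

Let $\mathcal P$ be the Euclidean space of functions of degree at most $r^*+2D$. Its dimension satisfies $d_0\le(2n^{10}+1)^{2r^*}\le Z^{22}$. There are at most $Z$ forbidden sets.

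Fix a linear functional $w$ on $\mathcal P$. For $r\le r^*$, call $S\subseteq\Omega$ **$r$-visible** if some $q:\Omega\to[-1,1]$, supported in $S$ and of degree at most $r$, satisfies $|w(q)|\ge n^{-7r}$. Visibility persists when $S$ or $r$ increases. As long as the levels stay at most $r^*$, an $r$-visible set $S$ has two further properties.

- **(V1)** For each coordinate $z$, some set $S\cap\{\omega_z=a\}$ is $(r+1)$-visible.
- **(V2)** If $\varphi$ is sign-valued of degree at most $k$, with $k\ge1$, one of the sets $S\cap\{\varphi=\pm1\}$ is $(r+k)$-visible.

Both follow by decomposing $q$ into at most $n^7$ parts and applying the triangle inequality. Call $w$ *admissible* if no forbidden set is $r^*$-visible.

**Lemma 3.** *Consider a No instance and an admissible $w$. Let $0\le i\le j$, and let $S$ be a fixed $r$-visible set with $r+c_i\le r^*$. For $\varphi\sim\Phi_i$, both sets $S\cap\{\varphi=\pm1\}$ are $(r+c_i)$-visible, except with probability at most $p_i=O(n^{-216^i})$. The implied constant depends only on $i$.*

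*Proof.* For $i=0$, let $T_u$ contain the labels $\sigma$ for which $S\cap\{\omega_u=\sigma\}$ is $(r+2)$-visible. By (V1), choose for each $v\in V$ a label $\sigma_v$ for which $S\cap\{\omega_v=\sigma_v\}$ is $(r+1)$-visible.

For each edge $(u,v)$, another application of (V1), together with admissibility, gives $\sigma\in T_u$ with $\pi_{uv}(\sigma)=\sigma_v$. Labeling each $u$ at random from $T_u$ shows that $\mathbb E_u(1/|T_u|)\le\ell^{-2}$. The lists are therefore thick.

If view $z$ detects them, (V1) and admissibility give $\ell$ distinct values $a$ for which $S\cap\{\omega_z=a\}$ is $(r+3)$-visible. A random sign function is constant on these values with probability at most $2/n$. By Lemma 2, we may take $p_0=8/n$.

For the inductive step, write $c=c_i\ge D_i$, $p=p_i$ and $M=256$. Call an address $\mathbf t$ *rich* on an $r'$-visible set $S'$ if at least $M$ of the sets $S'\cap\{\mathbf t=a\}$ are $(r'+80c)$-visible. All levels used below are at most $r+c_{i+1}$.

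*One address is usually rich.* Expose $t_1,\dots,t_{80}$ in order, maintaining a list of visible cells that starts with $S'$. Each step increases the level by $c$. If the list has fewer than $M$ cells and both halves of every cell are visible, double the list. Otherwise, keep one visible half of each cell, using (V2).

While the list is short, the conditional probability of not doubling is at most $Mp$. Eight doublings suffice. The probability that the address is not rich is thus at most

$$
p'=2^{80}(Mp)^{72}.
$$

*Two addresses usually have many matched cells.* Let $\mathbf t_k$ be the first of the four addresses that is rich on $S$, and choose $M$ of its visible cells. Each later address is rich on all these cells, except with probability at most $Mp'$.

If a later address $\mathbf t_{k'}$ succeeds, greedy selection gives $M$ sets

$$
S_\nu=S\cap\{\mathbf t_k=a_\nu,\ \mathbf t_{k'}=a'_\nu\},\qquad\nu\in\mathbb N_M,
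$$

that are $(r+160c)$-visible, with all $a_\nu$ distinct and all $a'_\nu$ distinct. The four addresses are independent, so this procedure fails with probability at most

$$
\sum_{k=1}^3(p')^{k-1}(Mp')^{4-k}+(p')^3\le4(Mp')^3 .
$$

*The leaves produce both signs.* Condition on addresses for which the procedure succeeds, and expose all leaves of the other two selectors. By (V2), shrink each $S_\nu$ so that those two selectors are constant on it. This increases the level by $162D_i$.

On $S_\nu$, the selectors $y_k$ and $y_{k'}$ equal two unexposed leaves. Three applications of the inductive hypothesis show that, except with probability $3p$, all four sign patterns of these leaves are visible within $S_\nu$, at an additional cost of $2c$. Since fixing two inputs does not fix $F$, both values of $F$ are then visible. The final level is

$$
r+162(c_i+D_i)=r+c_{i+1}.
$$

Different $\nu$ use disjoint leaves, so all $M$ trials fail with probability at most $(3p)^M$. We may therefore take

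$$
p_{i+1}=4(Mp')^3+(3p)^{256}=O(p^{216}).\qquad∎
$$

**Third step: the hidden codebook.** Draw $\varphi_{g,b}\sim\Phi_j$ independently for $g\in\mathbb N_G$ and $b\in\mathbb N_B$. For each pair of classes and each $b$, let $\mathcal D^b_{gg'}\subseteq\mathcal P$ consist of the functions $\chi\mathbf 1_X$, where $\deg\chi\le r^*$ and $X$ is either a forbidden set or the agreement set $\{\varphi_{g,b}=\varphi_{g',b}\}$.

Write $\|w\|_{\rm low}=\max_{\deg\chi\le D}|w(\chi)|$ and $\eta=Z^{-18}$. Call a pair $\{g,g'\}$ *quiet* for $(w,b)$ if $|w(u)|<\eta$ for all $u\in\mathcal D^b_{gg'}$.

**Lemma 4.** *In a No instance, with probability $1-o(1)$, every $b$ and every $w$ with $\|w\|_{\rm low}=1$ have at most $2Z^{46}$ quiet pairs.*

*Proof.* Suppose that a forbidden set or agreement set $X$ is $r^*$-visible, as witnessed by $q$. Then $q=\sum_\chi\hat q(\chi)\chi\mathbf 1_X$, and Parseval's identity gives $\sum_\chi|\hat q(\chi)|\le\sqrt{d_0}$. Hence some character of degree at most $r^*$ satisfies

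$$
|w(\chi\mathbf 1_X)|\ge Z^{-7}/\sqrt{d_0}\ge\eta. \tag{9}
$$

Fix $w$ and $b$. If $w$ is not admissible, (9) shows that no pair is quiet. Otherwise, note that $\Omega$ is $D$-visible. For any fixed $\varphi_{g,b}$, property (V2) makes one of its level sets $2D$-visible. By Lemma 3, the agreement set with an independent $\varphi_{g',b}$ is $r^*$-visible except with probability $p_j$. Thus, conditionally on either function, a pair is quiet with probability at most $p_j$.

Put $m=3n^8d_0\le Z^{23}$. Suppose the graph of quiet pairs has at least $2m$ non-isolated vertices. Two-coloring a spanning forest gives a set of $m$ vertices, each with a neighbor outside that set. There are at most $G^{2m}$ choices of these vertices and neighbors. Conditioning on the functions outside the set bounds the probability of each choice by $p_j^m$. The total probability is at most $(G^2p_j)^m\le2^{-m}$.

It remains to make this uniform in $w$. The support of $\Phi_j$ has size $2^{O(n^7)}$. Over all possible draws, quietness therefore depends only on the position of $w$ relative to $K\le2^{n^8}$ fixed hyperplanes of the form $w(u)=\pm\eta$. These have at most $(2K+1)^{d_0}\le2^{2n^8d_0}$ sign patterns.

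Choose one representative with $\|w\|_{\rm low}=1$ from each pattern containing one. A union bound over the representatives and $b$ has failure probability at most $B2^{-n^8d_0}=o(1)$. Outside this event, every graph has fewer than $2m$ non-isolated vertices, and hence at most $2m^2$ edges. ∎

**Fourth step: the sample.** Let $\tau=1/\lfloor R/Z^{22}\rfloor$. By (8), $\tau\le2Z^{22}/R\le1$.

A *twin pair* in $\mathcal P^B$ is generated as follows. Choose a uniform pair of distinct classes $g,g'$. For each $b$, set

$$
z_b=\frac{\varphi_{g,b}+\varphi_{g',b}}2+\frac1{2d_0}\sum_{u\in\mathcal D^b_{gg'}}\xi_{b,u}\,u,
$$

where the $\xi_{b,u}$ are independent and uniform on $\{0,\tau,\dots,1-\tau\}$. The twins are

$$
x=(z_b+\tau\varphi_{g,b})_{b}\ \text{ with label }g,\qquad
x'=(z_b+\tau\varphi_{g',b})_{b}\ \text{ with label }g'.
$$

Their norms are at most $\sqrt B(Z+3)\le Z^{11}$. The reduction draws $G^5$ independent twin pairs and divides all points by $Z^{11}$.

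The dimension is $Bd_0\le Z^{23}\le G^{\varepsilon/3}$. Each $\varphi_{g,b}$ and each member of $\mathcal D^b_{gg'}$ depends on a constant number of coordinates of $\Omega$. Their coefficients are rational and computable in polynomial time.

*Proof of Theorem 3.* We calculate with the points before rescaling.

In a Yes instance, put $\mu_{g,b}=\varphi_{g,b}(\omega^*)$. These are independent uniform signs. By Hoeffding's inequality, all pairwise distances are at least $B/4$, except with probability $G^2e^{-B/8}\le1/G$.

Every function supported in a forbidden set vanishes at $\omega^*$. If $\mu_{g,b}\ne\mu_{g',b}$, the functions supported in the agreement set vanish there too, so $z_b(\omega^*)=0$. If the two signs agree, then $\mu_{g,b}z_b(\omega^*)\ge1/2$. In both cases,

$$
\mu_{g,b}\,x_b(\omega^*)\ge\tau,
$$

and the same holds for the other twin and its label. Evaluation at $\omega^*$ has norm $\sqrt{d_0}\le Z^{11}$. Multiplying it by $Z^{11}/\tau$ gives a perfect model on the rescaled points, with norms at most $Z^{22}/\tau\le R$.

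In a No instance, assume the conclusion of Lemma 4. Consider an affine bit with linear part $w=(w_1,\dots,w_B)$ and offset $\beta$. If $\|w_b\|_{\rm low}=0$ for every $b$, it separates no twins. Otherwise, normalize it so that $\max_b\|w_b\|_{\rm low}=1$, attained at $b^*$.

Since $|w_b(\varphi_{g,b})|\le\sqrt{d_0}$, separating the twins requires

$$
|w(z)+\beta|\le\tau B\sqrt{d_0}. \tag{10}
$$

Suppose their class pair is not quiet for $(w_{b^*},b^*)$. Then some coefficient $\xi_{b^*,u}$ changes $w(z)$ by at least $\tau\eta/(2d_0)$ per grid step. Conditioning on the other coefficients bounds the probability of (10) by

$$
\tau\big(4Bd_0^{3/2}/\eta+1\big)\le5Z^{52}\tau\le10Z^{74}/R .
$$

Quiet pairs have total probability at most $8Z^{46}/G^2$.

Affine bits induce at most $(2G^5)^{O(Bd_0)}$ separation patterns on $G^5$ twin pairs. By the Vapnik–Chervonenkis inequality [21], with probability $1-o(1)$, all empirical separation frequencies are within

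$$
O\Big(\sqrt{Bd_0\log G/G^5}\Big)\le G^{-2}
$$

of their expectations. Every affine bit therefore separates at most a $20Z^{74}/\min\{G^2,R\}$ fraction of the sampled pairs.

By (8), any $\min\{G^2,R\}^{1-\varepsilon}$ bits together separate at most a $20/Z\le\varepsilon$ fraction. Each remaining pair has equal hash codes and different labels, so every decoder errs on at least one of its two points. ∎

**Corollary 1.** *Fix $\alpha$ and $\varepsilon$ as in Theorem 3. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$ on every Yes sample, at most $\min\{G^2,R\}^{1-\varepsilon}$ affine bits that admit a decoder with training error below $1/2-\varepsilon$. On the same samples, Algorithm 1 attains zero training error, with probability at least $2/3$, using weighted Hamming decoding and at most*

$$
\min\{G^2,\ O(R\log^3(GRN))\}
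$$

*bits.*

*Proof.* The best decoder for a given hash returns the most frequent label in each bucket, so its error can be computed in polynomial time. An algorithm as in the first statement would thus distinguish the cases of Theorem 3. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

For the second statement, apply Theorem 1 with $\rho=4R$, accuracy $1/(2N)$ and $\delta=1/3$. ∎

## 6 Conclusions

For labeled data with a perfect codebook of constant relative distance, the worst-case number of hyperplane bits attainable in polynomial time is $\min\{G^2,R\}^{1\pm o(1)}$, assuming NP ≠ RP and taking $R$ to be a fixed power of $G$. One semidefinite program and a weighted nearest-codeword rule attain this length. If the codebook were supplied, $O(\log G)$ ordinary SVMs would solve the hard instances. The exponential gap is therefore the cost of learning the codewords.

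For unweighted Hamming decoding, the exponents match when $R\ge G^2$, and they approach each other when the dimension is a small power of $R$. In high dimension with many classes, the optimal exponent of $R$ remains between $1$ and $3/2$. The lower bound is a worst-case statement about affine bits in the given feature space. It does not exclude shorter codes under distributional assumptions or with richer hash functions.
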